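# Condensation of predictability and fat tails in very crowded Grand Canonical Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long time behavior of the Grand Canonical Minority Game of Challet and Marsili. It has $P$ information patterns, a number of producers proportional to $P$, and $N_s\le e^{P/2}$ speculators with zero initial scores and threshold $0<\epsilon\le1$. We prove a sharp transition at $\log N_s=\Lambda$, where $\Lambda\sim P/(2\log P)$ for fixed $\epsilon$ and $\Lambda\sim P/(4\log P)$ for $\epsilon\le P^{-1/2}$. Below it, only $O(P^3)$ speculators keep trading. Above it, predictability condenses on a vanishing fraction of the patterns, and $N_s^{1-o(1)}$ speculators have scores with zero drift. For learning rates $\Gamma=P^{-\gamma}$ with $1/2<\gamma<1$, fat tails appear at this transition. The ratio $\langle A^2\rangle/\langle|A|\rangle^2$ of the returns is bounded when $\log N_s/\Lambda$ has a limit in $(0,1)$, and it grows at least as a stretched exponential of $P$ above the transition. For $\Gamma=\infty$ we prove that this ratio, and hence the kurtosis, diverges above the transition.

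---

Returns in financial markets have fat tails [1], and a model of interacting traders is expected to say where they come from. Many agent based models produce them in simulations, only to lose them when the system is made larger [2]. A theory of fat tails in such a model has to be a theory of its finite size behavior.

The problem is particularly clear in the grand canonical versions [3] of the Minority Game [4], where traders may stay out of the market. Challet and Marsili [5] introduced the simplest of these games (GCMG). They solved it by the replica method in the limit where the number $N_s$ of speculators is proportional to the number $P$ of patterns. Their simulations show fat tails in small crowded markets, which disappear abruptly as $P$ grows. By a heuristic comparison of signal and noise, they attributed this to a critical window of width $P^{-1/4}$ around $\epsilon=0$. They also found that normal and anomalous runs coexist at equal parameters. Later work confirmed these observations [6–8], but to our knowledge stationary fat tails have not been derived from the rules of this game.

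This Letter derives them in very crowded markets, from a transition that the limit $N_s\propto P$ cannot see. When $\log N_s$ exceeds an explicit multiple of $P/\log P$, the speculators remove all predictability except on a few patterns. Everyone who bids correctly on those patterns then breaks even exactly, so a huge crowd stays on the verge of trading. We first locate this transition for every learning rate. For a range of finite learning rates we then prove that it separates normal from anomalous fluctuations, in the regime $\log N_s\asymp P/\log P$. Finally, we prove fat tails above the transition for the deterministic rule used in most simulations of Ref. [5]. The static part builds on the method of Dyer, Füredi and McDiarmid for random polytopes in the cube [9] (see also [10]).

At each time $t$ a pattern $\mu(t)$ is drawn independently and uniformly from $\{1,\dots,P\}$. Every agent holds a fixed strategy, drawn independently and uniformly from $\{-1,1\}^P$. A draw of all the strategies is a *sample*. The $N_p$ producers always trade, and $\Omega$ is the sum of their strategies. Reversing all bids on one pattern only changes the sign of the return on that pattern, so we take $\Omega^\mu\ge0$. Writing the strategy of speculator $i$ as $-s_i$, the return and the scores are

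$$A(t)=\Omega^{\mu(t)}-\sum_{i=1}^{N_s}\phi_i(t)s_i^{\mu(t)},\qquad U_i(t+1)=U_i(t)+s_i^{\mu(t)}A(t)-\epsilon,\qquad U_i(0)=0. \tag{1}$$

Given the past, the decisions $\phi_i\in\{0,1\}$ are independent of each other and of $\mu(t)$, with means

$$p_i=\frac1{1+e^{-\Gamma U_i}}.$$

(The sign in the exponent is misprinted in the preprint of Ref. [5].) For $\Gamma=\infty$, speculator $i$ trades exactly when $U_i>0$. If scores are divided by $P$, as in Ref. [7], the value $\Gamma=P^{-\gamma}$ used below becomes the large learning rate $P^{1-\gamma}$. We write

$$n=\sum_ip_i,\qquad b=\frac1n\sum_ip_is_i,\qquad g=\Omega-nb$$

for the expected number of active speculators, their barycenter, and the vector of expected returns.

The average $\langle Y\rangle$ is the limit of $T^{-1}\sum_{t<T}\mathbb E\,Y(t)$ at fixed sample. All statements hold along any sequence $T\to\infty$, refined if necessary so that the limits exist. The *frequency* of an event is the average of its indicator. Besides the volatility $\sigma^2=\langle A^2\rangle$ and the predictability $H_0=P^{-1}\sum_\mu\langle A|\mu\rangle^2$, we use Geary's measure of tail weight [11] in the form

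$$R=\frac{\langle A^2\rangle}{\langle|A|\rangle^2}\le\frac{\langle A^4\rangle}{\langle A^2\rangle^2}.$$

The inequality is Hölder's, so a large $R$ implies a large kurtosis. For a centered Gaussian, $R=\pi/2$.

After the time average we let $P\to\infty$, always assuming

$$N_p/P\to n_p\in(0,\infty),\qquad 0<\epsilon\le1,\qquad \lambda:=\log N_s\le P/2.$$

The threshold $\epsilon$ may depend on $P$. Define $\theta$, $\omega$, $\Lambda$ and $\Pi$ by

$$\sum_\mu(\Omega^\mu-\theta)_+=\epsilon P,\qquad \omega=\frac\Omega\theta,\qquad \Lambda=\frac{|\omega|^2}2,\qquad \Pi=\{\mu:\Omega^\mu>\theta\}.$$

The probability that $\Omega^\mu$ exceeds $\sqrt{aN_p\log P}$ is $P^{-a/2+o(1)}$. With probability tending to one, the total excess over this level is therefore $P^{(3-a)/2+o(1)}$ for $a<2$, and zero for $a>2$. Also $|\Omega|^2\sim PN_p$. For $\epsilon=P^{-\chi+o(1)}$ this gives

$$\Lambda\sim\frac{P}{2\min(1+2\chi,\,2)\log P}.\tag{2}$$

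The value $P/(4\log P)$ holds for all $\epsilon\le P^{-1/2}$. Uniformly in $\epsilon$, the same estimates and the law of large numbers give

$$\theta\asymp\max_\mu\Omega^\mu\asymp\sqrt{P\log P},\quad \Lambda\asymp\frac P{\log P},\quad \|\Omega\|_1\asymp P^{3/2},\quad |\Pi|\le\sum_\mu(\omega^\mu)^4=O\Big(\frac P{\log^2P}\Big).\tag{3}$$

We shall see that $U_i(t)/t$ converges to a limit $v_i$. Speculators with $v_i=0$ are called *marginal*, and they form a set $M$. Fix $0<\delta<1/2$. The following theorems hold with probability tending to one over the sample.

**Theorem 1.** *Let $\Gamma\in(0,\infty]$ be arbitrary.*

*(a) If $\lambda\le(1-\delta)\Lambda$, only $O(P^3)$ speculators have $v_i\ge0$. Almost surely all the others stop trading after a finite time.*

*(b) If $\lambda\ge(1+\delta)\Lambda$, then $\langle A|\mu\rangle=(\Omega^\mu-\theta)_+$. The marginal speculators are those with $s_i^\mu=1$ for all $\mu\in\Pi$, and there are $N_s^{1-o(1)}$ of them. All the others eventually stop trading. Moreover $\langle n\rangle=\theta$ and $\langle|A|\rangle=O(\theta)$.*

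**Theorem 2.** *Let $\Gamma=P^{-\gamma}$ with $1/2<\gamma<1$ fixed.*

*(a) If $\delta\Lambda\le\lambda\le(1-\delta)\Lambda$, then $R=O(1)$ and*

$$\sigma^2=(1+o(1))\Big(H_0+\sum_i\langle p_i(1-p_i)\rangle\Big)\asymp\sqrt{P\log P}.$$

*(b) If $\lambda\ge(1+\delta)\Lambda$, then $\sigma^2$ and $R$ are both at least $\exp(P^{\gamma-1/2-o(1)})$.*

**Theorem 3.** *Let $\Gamma=\infty$. If $\lambda\ge(1+\delta)\Lambda$, then $\sigma^2\ge P^{1.04}$ and $R\ge P^{1/30}$.*

In the proofs, $c$ and $C$ are positive constants that may depend on $n_p$, $\delta$ and $\gamma$.

We begin with the stationary state of a fixed sample. Let $\phi^*\in[0,1]^{N_s}$ minimize the function of Ref. [5],

$$H_\epsilon(\phi)=\frac1P\Big|\Omega-\sum_i\phi_is_i\Big|^2+2\epsilon\sum_i\phi_i.$$

Put $m=\Omega-\sum_i\phi_i^*s_i$ and $v_i=s_i\cdot m/P-\epsilon$. The minimizers are characterized by the conditions $\phi^*_i=1$ if $v_i>0$, and $\phi^*_i=0$ if $v_i<0$. With $e_\mu$ the coordinate vectors, set

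$$\xi(t)=A(t)e_{\mu(t)}-m/P,\qquad X(t)=\sum_{t'<t}\xi(t'),$$

so that $U_i=s_i\cdot X+v_it$. Let $\psi(u)=\log(1+e^u)$, and define the nonnegative convex function

$$F(X)=\sum_{i:\,v_i=0}\big[\Gamma^{-1}\psi(\Gamma s_i\cdot X)-\phi_i^*\,s_i\cdot X\big].$$

For $\Gamma=\infty$ the first term means $(s_i\cdot X)_+$.

**Lemma 1.** *In every sample $\langle A|\mu\rangle=m^\mu$. Almost surely $U_i/t\to v_i$, and each speculator with $v_i\ne0$ eventually freezes at $\phi_i=\phi_i^*$. For every fixed vector $Z$ and every $T\ge1$,*

$$\langle F(X)\rangle\le F(Z)+P\sigma^2/2,\tag{4}$$

$$\Big\langle\Big|\frac1T\sum_{j<T}g(t+j)-m\Big|^2\Big\rangle\le\frac{4P^2\sigma^2}T.\tag{5}$$

*Proof.* We use the standard distance estimate of stochastic approximation [12]. The conditional mean of $\xi$ is $(g-m)/P=-\sum_i(p_i-\phi_i^*)s_i/P$. Since $(p_i-\phi_i^*)v_i\le0$,

$$(p_i-\phi_i^*)\,s_i\cdot X\ge(p_i-\phi_i^*)U_i\ge-|U_i|e^{-\Gamma|U_i|}.\tag{6}$$

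Hence $\mathbb E|X(t)|^2=O(t)$. The increments are bounded, so Borel–Cantelli along the squares gives $X/t\to0$. This proves the first two claims. For $v_i\ne0$ the difference $|p_i-\phi_i^*|$ is then summable in time, which gives freezing. We also get $\langle|\xi|^2\rangle=\sigma^2-|m|^2/P^2\le\sigma^2$.

The vector $\sum_{i\in M}(p_i-\phi_i^*)s_i$ is a subgradient of $F$. Let $Z$ be fixed, or equal to $X(t-j)$ with $j$ fixed. By (6) and freezing, the other speculators contribute at most a vanishing term as $t\to\infty$, and so

$$\mathbb E|X(t+1)-Z|^2-\mathbb E|X(t)-Z|^2\le\frac2P\,\mathbb E[F(Z)-F(X(t))]+\mathbb E|\xi|^2+o(1).$$

Averaging with $Z$ fixed gives (4). With $Z=X(t-j)$ the two averages of $F$ cancel. Summing over $j<T$ gives $\langle|X(t+T)-X(t)|^2\rangle\le T\sigma^2$. The martingale part of this increment obeys the same bound, and (5) follows. ∎

From now on, terms that vanish as $t\to\infty$ at fixed sample are dropped when we compute frequencies.

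Next we need the geometry of the strategies. On the solid cube $[-1,1]^P$ let

$$I(x)=\sum_\mu f(x^\mu)=\sup_y\Big[x\cdot y-\sum_\mu\log\cosh y^\mu\Big],$$

where $f(x)=\frac12[(1+x)\log(1+x)+(1-x)\log(1-x)]$. The power series of $f$ and the bound $f''\ge1$ give

$$\frac{x^2}2\le f(x)\le\frac{x^2}2+\frac{x^4}5\le x^2,\qquad I\Big(\frac{x+y}2\Big)\le\frac{I(x)+I(y)}2-\frac{|x-y|^2}8.\tag{7}$$

For an open or closed half-space, $q$ denotes the fraction of the $2^P$ vertices that lie in it.

**Lemma 2.** *With probability tending to one, the following hold simultaneously.*

*(i) Every half-space contains between $N_sq/2-P^2$ and $2N_sq+P^2$ of the $s_i$.*

*(ii) A half-space containing a point $x$ of the solid cube has $q\ge\exp\big(-I(x)-C\sqrt{1+I(x)}\big)$.*

*(iii) For every $\nu\ge1$, the barycenter $y$ of any $\nu$ speculators satisfies*

$$I(y)\le\log(eN_s/\nu)+2P\log(1+\nu)/\nu.$$

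*Proof.* For one half-space, Chernoff's bound shows that (i) fails with probability at most $2e^{-P^2}$. Half-spaces cut out at most $2^{P^2}$ sets of vertices [13], so (i) follows.

For (iii), there are at most $(eN_s/\nu)^\nu$ groups and $(1+\nu)^P$ possible barycenters. A given group has barycenter $y$ with probability at most $e^{-\nu I(y)}$. The failure probability is thus at most $\sum_\nu(1+\nu)^{-P}$.

Part (ii) is deterministic. It suffices to treat the half-space $\{s\cdot y\ge x\cdot y\}$. Choose $z=C\sqrt{1+I(x)}$ with $z^2\ge4(I(x)+z)$, and let $j$ be the size of the support of $y$. If $j\log2\le I(x)+z$, use $q\ge2^{-j}$. Otherwise rescale $y$ so that $I(\tanh y)=I(x)+z$, and consider the product law with means $\tanh y^\mu$. Its log-likelihood ratio is $h(s)=s\cdot y-\sum_\mu\log\cosh y^\mu$. Under this law $h$ has mean $I(x)+z$ and variance

$$\sum_\mu(y^\mu/\cosh y^\mu)^2\le|\tanh y|^2\le2(I(x)+z).$$

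So $I(x)\le h(s)\le I(x)+2z$ with probability at least $1/2$. Such vertices lie in the half-space because $h(x)\le I(x)$. Hence $q\ge\frac12e^{-I(x)-2z}$. ∎

Put $\Delta=P^{2/3}$, which is $o(\Lambda)$. Lemma 2 has three consequences.

**(A)** *If weights $w_i\in[0,1]$ have sum $w\ge P^{2/5}$, their barycenter has $I\le\lambda+\Delta$.* Let $\nu_z$ and $y_z$ be the size and barycenter of the group $\{i:w_i>z\}$. The weighted barycenter is $\int_0^1(\nu_z/w)\,y_z\,dz$. Part (iii) and Jensen's inequality bound its $I$ by $\lambda+1+2P\log(1+w)/w$.

**(B)** *If $I(x)\le\lambda-\Delta$, every half-space containing $x$ holds at least $e^{\lambda-I(x)-\Delta/2}$ speculators.* This follows from (i) and (ii).

**(C)** *If $I(x)\le\lambda-\Delta$, then $x=\sum_i\pi_is_i$ for a probability vector with all $\pi_i\le P^{-2}$.* Otherwise a closed half-space containing $x$ would miss all such barycenters. By (B) it holds $P^2$ speculators, and hence their barycenter.

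*Proof of Theorem 1.* Let $x^*=\min(\omega,1)$, coordinate by coordinate. By (3) and (7), $I(x^*)=(1+o(1))\Lambda$.

In case (b), (C) gives $x^*=\sum_i\pi_is_i$. Since $x^*=1$ on $\Pi$, the vector $\pi$ is supported on speculators with $s_i=1$ on $\Pi$. Take $\phi^*=\theta\pi$. Then $m=(\Omega-\theta)_+$ and $\|m\|_1=\epsilon P$. Thus $v_i\le0$ for all $i$, with equality exactly for those speculators, and $\phi^*$ is a minimizer. By (i) and (3), $|M|\ge2^{-|\Pi|-1}N_s-P^2=N_s^{1-o(1)}$. For $\mu\in\Pi$ we have

$$g^\mu-m^\mu=\theta-n.\tag{8}$$

Hence $\langle n\rangle=\theta$ and $\langle|A|\rangle\le\max_\mu\Omega^\mu+\theta$.

In case (a) we may assume $N_s\ge P^3$. Note that $m\neq0$, since $m=0$ would force $\phi^*=0$ and $m=\Omega$. Put $n^*=\sum_i\phi_i^*$. We have

$$\sum_i\phi_i^*\,s_i\cdot m=(\Omega-m)\cdot m\le|\Omega||m|,\tag{9}$$

and $s_i\cdot m\ge\epsilon P$ whenever $\phi_i^*>0$. By the Paley–Zygmund inequality and (i), at least $cN_s$ speculators have $s_i\cdot m>|m|/2$. If $\epsilon P\le|m|/2$, they would all have $\phi_i^*=1$, which contradicts (9) because $|\Omega|=O(P)$. So $\epsilon P>|m|/2$, and (9) gives $n^*=O(P)$. The open half-space $\{s\cdot m>\epsilon P\}$ holds at most $n^*$ speculators, so it has $N_sq=O(P^2)$.

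Suppose $\|m\|_1>\epsilon P$. Then every vertex with $s\cdot m=\epsilon P$ has a neighbor in the open half-space. The closed half-space has at most $P+1$ times as many vertices, and (i) gives the claim.

It remains to exclude $\|m\|_1\le\epsilon P$. In that case $m\ne\Omega$, so $n^*>0$, which forces $\|m\|_1=\epsilon P$. Every $i$ with $\phi_i^*>0$ then has $s_i^\mu=\operatorname{sign}m^\mu$ on the support of $m$. It follows that $m=(\Omega-n^*)_+$ and $n^*=\theta$, and that $x^*$ is the barycenter of the weights $\phi^*$. By (A), $I(x^*)\le\lambda+\Delta$, contrary to $\lambda\le(1-\delta)\Lambda$. ∎

We turn to the fluctuations at finite $\Gamma$. Because the initial scores vanish, $\Gamma U_i(t)$ is an affine function $u(s_i)$ of the strategy. The next lemma says that the barycenter of the traders hardly changes when all scores are shifted. It expresses the competition of energy and entropy familiar from the Random Energy Model [14], uniformly over all states.

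**Lemma 3.** *Let $u$ be affine. Suppose the weights $\psi'(u(s_i))$ have sum $n\in[P^{2/5},P]$ and barycenter $b$. Then $J(x)=I(x)+(-u(x))_+$ satisfies*

$$\min J\ge\lambda-\Delta,\qquad J(b)\le\lambda+\Delta.$$

*If two such functions $u$ differ by a constant, their barycenters are within $4\sqrt\Delta$ of each other.*

*Proof.* If $J(x)<\lambda-\Delta$, apply (B) to $\{u\ge u(x)\}$. Each speculator there has weight at least $\frac12e^{-(-u(x))_+}$. This gives $n\ge\frac12e^{\Delta/2}$, which is false.

A speculator with weight above $z$ has $u>\log z$. In the notation of (A), part (iii) therefore gives

$$J(y_z)\le\lambda+1+\log\frac1{z\nu_z}+\frac{2P\log(1+\nu_z)}{\nu_z}.$$

The quantity $\nu_z\log\frac1{z\nu_z}$ is at most $1/z$ for $z\ge1/N_s$, and at most $N_s\log\frac e{zN_s}$ for smaller $z$. Its integral is at most $\lambda+2$. By convexity,

$$J(b)\le\lambda+1+\frac{\lambda+2+2P\log(1+n)}n\le\lambda+\Delta.$$

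Lowering $u$ increases $J$. So both barycenters have $J\le\lambda+\Delta$ for the larger of the two functions $u$. Applying (7) at their midpoint gives the last claim. ∎

Let now $\Gamma=P^{-\gamma}$ and $\lambda\ge\delta\Lambda$, and put

$$\beta=\frac1{\Gamma\theta\log^2P}=P^{\gamma-1/2-o(1)}.$$

If $b\cdot g$ is negative, the active speculators lose money on average. The next lemma shows that the activity is then very unlikely to rise.

**Lemma 4.** *Fix $0<\rho_1<\rho_2\le\rho_3$ and $\zeta>0$. Call a state safe if $n\le\rho_3\theta$ and either $n<\rho_1\theta$ or $b\cdot g\le-\zeta\theta\Lambda$. Count time from an arbitrary state of the game. Suppose that*

$$n(0)\le\rho_1\theta\qquad\text{or}\qquad t\ge P^2\big(1+\max_iU_i(0)_+\big).$$

*Then the probability that all states before time $t$ are safe and that $n(t)\ge\rho_2\theta$ is at most $e^{-c\beta}$. Here $c$ also depends on the fixed constants.*

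*Proof.* Let

$$G_r=\min_L\Big[rL+\sum_i\psi(\Gamma U_i-L)\Big].$$

At the minimizer $L_r$, the weights $p_i^{(r)}=\psi'(\Gamma U_i-L_r)$ sum to $r$, and $\partial_rG_r=L_r$. With $r_j=\rho_j\theta$, put

$$W=\frac{G_{r_2}-G_{r_1}}{r_2-r_1}.$$

This is the mean of $L_r$ over $[r_1,r_2]$. A shift by $L$ changes each weight by a factor of at most $e^{|L|}$. Hence, for some $c_0>0$, we have $W\le-c_0$ if $n\le r_1$, and $W\ge c_0$ if $n\ge r_2$. In every state $W\le\lambda+\Gamma\max_iU_i$.

In one step $\Gamma U_i$ changes by $d_i=\Gamma(s_i^\mu A-\epsilon)$, and $|d_i|\le d:=\Gamma(|A|+1)$. Primes will denote the new values. Each $L_r$ moves by at most $d$, so $|W'-W|\le d$. Since $|A|\le C\theta+\sum_i\phi_i$, a safe state has $\mathbb E[d^2e^{\beta d}]\le C(\Gamma\theta)^2$.

We use the convexity of $G_{r_1}$ in the scores and, for $G_{r_2}$, the inequality

$$\psi(u+d_i)-\psi(u)\le\psi'(u)(e^{d_i}-1)\le\psi'(u)(d_i+d^2e^d).\tag{10}$$

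They give

$$W'-W\le\frac{\sum_i\big(p_i^{(r_2)}-p_i^{(r_1)}\big)d_i}{r_2-r_1}+Cd^2e^d.$$

Consider a safe state with $n\ge r_1$. By Lemma 3, the barycenters of $p^{(r_1)}$ and $p^{(r_2)}$ are within $4\sqrt\Delta$ of $b$. Also $\mathbb E\,d_i=\Gamma(s_i\cdot g/P-\epsilon)$ and $|g|\le C\theta\sqrt P$. Therefore

$$\mathbb E(W'-W)\le\frac\Gamma P\big(b\cdot g+C\theta\sqrt{\Delta P}\big)+C(\Gamma\theta)^2\le-\frac{c\,\Gamma\theta}{\log P}.$$

Since $\beta\Gamma\theta=\log^{-2}P$, it follows that

$$\mathbb E\,e^{\beta(W'-W)}\le1-\frac c{\log^3P}+\frac C{\log^4P}.$$

In a state with $n<r_1$ we have instead $\mathbb E\,e^{\beta W'}\le1$.

Let $a_t$ be the expectation of $e^{\beta W(t)}$ on the event that all earlier states are safe. We have shown that $a_{t+1}\le(1-c/\log^3P)\,a_t+1$. Under either hypothesis this gives $a_t\le C\log^3P$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2(a).* By Theorem 1, all lasting traders lie in the half-space $S=\{x\cdot m\ge\epsilon P\}$, which holds $O(P^3)$ speculators. Thus $\sigma^2=O(P^6)$. By Lemma 2(i,ii) and (7), every point $x$ of $S$ in the cube satisfies

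$$I(x)\ge\lambda-C\sqrt\Lambda,\qquad|x|^2\ge\delta\Lambda/2,\qquad|\Omega|\le K\theta|x|,\tag{11}$$

where $K=2/\sqrt\delta$. Also $|m|\le|\Omega|$, because $H_\epsilon(\phi^*)\le H_\epsilon(0)$.

*Large activity is rare.* If $n\ge3K\theta$, then (11) gives $b\cdot g\le-2K\theta|b|^2\le-K\delta\theta\Lambda$. So all states with $n\le4K\theta$ are safe for $(\rho_1,\rho_2,\rho_3)=(3K,4K,4K)$.

Take a window of $T=P^{30}$ steps, and let $\bar g$ be the mean of $g$ over it. Suppose $n>3K\theta$ throughout. The convexity of $S$ and (11) give $|\Omega-\bar g|\ge3|\Omega|$, whereas $|\Omega-m|\le2|\Omega|$. By (5), such windows have frequency $O(P^{-22})$. Every other window contains a time with $n\le3K\theta$. Lemma 4 bounds the frequency of a later passage to $4K\theta$ by $T^2e^{-c\beta}$. Hence states with $n\ge4K\theta$ have frequency $O(P^{-22})$. In particular $\langle n\rangle=O(\theta)$.

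*The volatility.* The average increment of $F$ is zero. Its linear part has conditional mean $-|g-m|^2/P$. When $n<4K\theta$, (10) bounds the mean of the remainder by

$$\Gamma n\,\mathbb E[(|A|+1)^2e^d]\le C\Gamma\theta\,(\mathbb EA^2+1),$$

since the event $d>1$ contributes negligibly by Chernoff's bound. In the other states the remainder is at most $|M|(|A|+1)=O(P^6)$. As $\Gamma\theta\to0$, we obtain $\langle|g-m|^2\rangle/P=o(\sigma^2+1)$. We insert this in the identity

$$\sigma^2=H_0+\frac{\langle|g-m|^2\rangle}P+\sum_i\langle p_i(1-p_i)\rangle.\tag{12}$$

The last sum is at most $\langle n\rangle=O(\theta)$. Since $m=\langle g\rangle$, we also have $\|m\|_\infty=O(\theta)$. For a large constant $C$, the point $m/(C\theta)$ lies in the cube and violates (11), so it is outside $S$. This says that

$$H_0\le C\epsilon\theta.\tag{13}$$

Hence $\sigma^2=O(\theta)$.

*Typical returns are not smaller.* With frequency $1-o(1)$, the traders form a group of $\nu\le5K\theta$ speculators in $S$. If $z$ is the sum of their $s_i$, the conditional mean of $|A|$ is $\|\Omega-z\|_1/P$. We claim that, for a small constant $\kappa$, with probability tending to one no such group has $\|\Omega-z\|_1\le\kappa P\sqrt\theta$.

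Such a group would have $\|z\|_1\ge cP^{3/2}$, and so $\nu\ge c\sqrt P$. By (A), $|z/\nu|^2\le2\Lambda$, which improves this to $\nu\ge c\theta$. By (3), all but $O(P/\log^2P)$ coordinates would then have $|z^\mu|\le\nu/2$. By (11), $I(z/\nu)\ge\lambda-C\sqrt\Lambda$.

Given $\Omega$ and $\nu$, there are at most $(C\kappa\sqrt\theta)^P$ integer vectors $z$ with these properties. By Stirling's formula, a given group has a given one of these sums with probability at most $e^{-\nu I(z/\nu)}(C/\sqrt\theta)^P$. There are at most $e^{\nu\lambda}$ groups of size $\nu$. The expected number of offending groups is thus at most

$$\sum_{\nu\le5K\theta}e^{C\nu\sqrt\Lambda}(C\kappa)^P.$$

Since $\theta\sqrt\Lambda=O(P)$, this tends to zero for small $\kappa$.

Thus $\langle|A|\rangle\ge c\sqrt\theta$. It follows that $\sigma^2\asymp\theta$ and $R=O(1)$, and (12) gives the stated formula. ∎

Above the transition the market faces a dilemma. If the activity comes from a few well placed speculators, they lose money before $n$ reaches its required mean $\theta$. If it is spread thinly over the marginal crowd, three repetitions of one pattern can set off a crash.

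*Proof of Theorem 2(b).* Call a state *dilute* if $\theta/2\le n\le3\theta$ and $I(b)\le(1+\delta/2)\Lambda$.

*Dilute states lead to crashes.* In a dilute state, Lemma 3 gives

$$\frac1n\sum_ip_i\,\Gamma U_i=u(b)\le-\frac{\delta\Lambda}3.$$

Speculators with $\Gamma U_i<-2\lambda$ contribute $o(1)$ to this sum. Hence the set

$$D=\{i:-2\lambda\le\Gamma U_i\le-\delta\Lambda/4\}$$

has total weight at least $cn\Lambda/\lambda\ge c\theta/\log P$. By (A), its weighted barycenter has $I\le P/2+\Delta$. Since $f(0.95)>0.57$, some coordinate $\mu$ of that barycenter has modulus at most $0.95$. So both sets $D_\pm=\{i\in D:s_i^\mu=\pm1\}$ have weight at least $1$. Each single weight in $D$ is at most $e^{-\delta\Lambda/4}$.

Let $k=\lceil10\,\Gamma^{-1}\log P\rceil$, so that $\theta=o(k)$ and $k\log k=o(\Lambda)$. With probability $P^{-3}$ the next three patterns all equal $\mu$. We condition on this.

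In the first step, split $D_+$ into $k$ groups of weight at least $1/(2k)$. Each group contains a trader with probability at least $1/(4k)$. Independently, with probability at least $1/2$, at most $6\theta$ speculators with $s_i^\mu=-1$ trade. More than $P^2$ speculators trade with probability at most $e^{-P^2}$. So with probability $e^{-o(\Lambda)}$,

$$-P^2\le A\le-k/2-1.$$

After this step $D_-$ has weight at least $P^5/2$. The speculators with $s_i^\mu=1$ still have total weight at most $3\theta$.

In the second step, therefore, $A\ge P^5/5$ with probability at least $1/2$. All members of $D_+$ now have positive scores, and there are at least $e^{\delta\Lambda/4}$ of them. The speculators with $s_i^\mu=-1$ are below their original scores.

In the third step, $|A|\ge\frac14e^{\delta\Lambda/4}$ with probability at least $1/2$. Since $\langle|A|\rangle=O(\theta)$, dilute states must have frequency at most $e^{-\delta\Lambda/5}$.

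*In the other states the traders lose.* For $|x|\le1$ and any real $y$ we have $x^4\le2(x-y)^2+256y^4$, as one sees by comparing $|y|$ with $|x|/4$. With (3) and (7) this gives

$$I(b)\le\tfrac12|b|^2+\tfrac12|b-\omega|^2+o(\Lambda)=|b|^2-b\cdot\omega+(1+o(1))\Lambda.$$

Put $\eta=\delta/16$. A state that is not dilute and has $(1-\eta)\theta\le n\le3\theta$ therefore satisfies

$$-b\cdot g=n|b|^2-\theta\,b\cdot\omega\ge\theta\big[(1-2\eta)I(b)-(1+o(1))\Lambda\big]\ge\frac{\delta\theta\Lambda}4.\tag{14}$$

*A moderate volatility is impossible.* Take $Z=-(\lambda/\Gamma)e_\mu$ with $\mu\in\Pi$. Then $F(Z)\le(1+\theta\lambda)/\Gamma\le P^3$. Our minimizer has all $\phi_i^*\le1/2$, so $F(X)\ge\frac12\max_{i\in M}(U_i)_+$. Let $B=P^4(1+\sigma^2)$. By (4), $\max_iU_i\le B$ with frequency $1-o(1)$.

Consider windows of length $T=\lceil P^4B\rceil$, and suppose that $T\le e^{c_1\beta}$ for a sufficiently small constant $c_1$. At least half of the windows begin with $n\le2\theta$, because $\langle n\rangle=\theta$. All but a fraction $o(1)$ of the windows have three further properties:

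- They begin with $\max_iU_i\le B$.
- They contain no dilute state.
- The mean of $n$ over the window is within $1$ of $\theta$, by (5) and (8).

We now apply Lemma 4 twice, using (14), at a total cost $2Te^{-c\beta}=o(1)$ in frequency. With $(\rho_1,\rho_2,\rho_3)=(2,3,3)$ it shows that $n<3\theta$ throughout such a window. With $(1-\eta,\,1-\eta/2,\,3)$ it then shows that $n<(1-\eta/2)\theta$ after the first $P^2(1+B)=o(T)$ steps. This contradicts the third property.

Hence $T>e^{c_1\beta}$, and $\sigma^2\ge e^{c\beta}$. The bound on $R$ follows from $\langle|A|\rangle=O(\theta)$. ∎

For $\Gamma=\infty$ there is no decision noise to start a crash. Its role is taken by the quenched strategies. Short sequences of patterns bring so many different speculators into the market that one such sequence must meet an unusually large cluster of them.

*Proof of Theorem 3.* Eventually only marginal speculators trade. They lie on the face $\Phi$ of the solid cube where $x^\mu=1$ for $\mu\in\Pi$. For any $X\in\mathbb R^P$ let

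$$S(X)=\{x\in\Phi:x\cdot X>0\}.$$

Let $q$ be the fraction of all vertices lying in $S(X)$, and let $n$ and $b$ be the number and barycenter of the speculators in it. *Playing* $\mu$ sends $X$ to $X+(\Omega^\mu-nb^\mu)e_\mu-m/P$. Lemma 2 applies to $S(X)$. Indeed, for large $L$ the half-space $x\cdot X+L\sum_{\mu\in\Pi}(x^\mu-1)>0$ contains $S(X)$ and has the same vertices.

Put $\alpha=1/\log P$, $\eta=\delta/16$ and $\ell=\lceil P^{0.96}\rceil$. We use three definitions.

- A pattern $\mu$ is *small* if $\mu\notin\Pi$ and $|X^\mu|\le P^{0.6}$.
- A state is *cold* if all but at most $P/\log^{3/2}P$ patterns are small.
- A state is *loaded* if $n\ge P^{0.61}$ and $N_sq\ge P^{-2}$.

Within $\ell+3$ steps of a cold state, all but $o(\Lambda)$ patterns remain small. By (i) and (B), a state that is not loaded satisfies

$$N_sq\le3P^2,\qquad n\le7P^2,\qquad I>\lambda-\Delta\ \text{ on }S(X).\tag{15}$$

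*Step 1. From a loaded state in which all but $o(\Lambda)$ patterns are small, at most three plays produce $|A|\ge e^{\Lambda/3}$.*

If $q\ge e^{-0.6\Lambda}$, playing a pattern of $\Pi$ suffices. Otherwise (ii) gives $I(b)\ge\Lambda/2$. Since $I(b)\le P\alpha^2+\#\{\mu:|b^\mu|\ge\alpha\}$, some small $\mu$ has $|b^\mu|\ge\alpha$. Playing it gives $|A|\ge\alpha n/2$.

Let $S_j$ be the set of vertices of $\Phi$ with $s\cdot X>-2jP^{0.6}$, and let $q_j=2^{-P}|S_j|$. The edge isoperimetric inequality of the cube [15] says that at least $|S_j|\log_2(1/q_j)$ edges leave $S_j$. Only $o(\Lambda)|S_j|$ of these are in directions that are not small. The others end in $S_{j+1}$, and each vertex receives at most $P$ of them. Therefore

$$q_{j+1}\ge\Big(1+\frac\Lambda{2P}\Big)q_j\qquad\text{as long as }q_j\le e^{-\Lambda/2}.$$

Take $j=\lfloor|A|/(2P^{0.6})\rfloor-2$. Any vertex of $S_j$, with its coordinate $\mu$ set to $\operatorname{sign}A$, has a positive score after the play. So the new state has $q\ge q_j/2$.

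Here $j\ge cP^{0.01}/\log P$, so the new state is loaded and has $n\ge P^4$. If necessary we repeat the argument, now with $j\ge P^3$, and reach $q\ge\frac12e^{-\Lambda/2}$. A pattern of $\Pi$ then finishes the step.

*Step 2. If no loaded state is near, many different speculators can be made to trade.*

Let $X_0$ be cold with $n\ge\theta/2$. Suppose that no loaded state can be reached from $X_0$ in at most $\ell$ plays. By (A) and (15), its barycenter $b_0$ has $|I(b_0)-\lambda|\le\Delta$. Let $\mathcal V$ be the set of small patterns with

$$|b_0^\mu|\ge\alpha\qquad\text{and}\qquad(1-2\eta)|b_0^\mu|\ge\omega^\mu.$$

By (3) and (7), the other patterns contribute at most $(1-2\eta)^{-2}\Lambda+o(\Lambda)$ to $I(b_0)$. Hence $|\mathcal V|\ge\delta\Lambda/2$.

For a subset $V\subset\mathcal V$ of size $\lceil P^{0.85}\rceil$, iterate the following rule from $X_0$.

1. If $n<(1-\eta)\theta$, play a fixed pattern of $\Pi$.
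2. Otherwise play the first $\mu\in V$ with $b_0^\mu X^\mu>0$ and $|b^\mu-b_0^\mu|\le\eta\alpha/2$.
3. If there is no such $\mu$, stop.

A play of type 2 lowers $X^\mu\operatorname{sign}b_0^\mu$ by at least $\theta\eta\alpha/2$. There are thus at most $P^{0.95+o(1)}$ such plays.

To count the plays of type 1, let $x$ be $b_0$ with its coordinates in $V$ set to zero. Then $I(x)\le\lambda+\Delta-|V|\alpha^2/2<\lambda-\Delta$. By (15), $x\cdot X\le0$ during the first $\ell$ plays. This quantity starts above $-|V|P^{0.6}$. It loses $\epsilon$ at each play and gains at least $\eta\theta$ at each play of type 1. So there are at most $P^{0.95+o(1)}$ of those as well, and the run stops before $\ell$ plays.

Let $X$ be the final state and $b$ its barycenter. Let $y$ be the barycenter of any $\lceil P^{0.2}\rceil$ of its traders. By (iii), $I(y)\le\lambda+P^{0.81}$. We show that the set

$$E(y)=\{\mu:|y^\mu-b_0^\mu|>\eta\alpha/4\}$$

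nearly determines $V$.

First, $E(y)$ contains at least half of $V$. The midpoint of $y$ and $b$ lies in $S(X)$, so (7) and (15) give $|y-b|^2\le CP^{0.81}$. By the stopping rule, any $\mu\in V$ with $|b^\mu-b_0^\mu|\le\eta\alpha/2$ has $b^\mu X^\mu\le0$ and $|b^\mu|\ge\alpha/2$. Setting these coordinates of $b$ to zero keeps it in $S(X)$. By (A) and (15), there are only $O(\Delta/\alpha^2)$ of them. Thus all but $o(|V|)$ elements of $V$ lie in $E(y)$.

Second, $E(y)$ is not much larger than $V$. The vectors $X$ and $X_0$ agree outside $V\cup\Pi$. Let $w=(y+b_0)/2$. If $\sum_{\mu\notin V\cup\Pi}(y^\mu-b_0^\mu)X^\mu\ge0$, the point equal to $b_0$ on $V$ and to $w$ elsewhere lies in $S(X_0)$. Otherwise the point equal to $y$ on $V$ and to $w$ elsewhere lies in $S(X)$. In both cases $I(w)\ge\lambda-\Delta-|V|$. By (7), $|y-b_0|^2\le C|V|$, and so $|E(y)|\le C|V|/\alpha^2$.

Now choose $V$ uniformly at random. The probability that a prescribed group of $\lceil P^{0.2}\rceil$ speculators all trade in the final state is at most

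$$2^{|V|}\Big(\frac{C|V|}{\alpha^2|\mathcal V|}\Big)^{|V|/2}\le e^{-|V|}.$$

A list of at most $\exp(P^{0.63})$ speculators contains at most $\exp(2P^{0.83})$ such groups. So for any such list, with probability at least $1/2$ the final state has a trader who is not on it.

*Step 3. With probability tending to one, every cold state with $n\ge\theta/2$ is within $\ell$ plays of a loaded state.*

Fix $\Omega$ and a cold $X_0$, and regard the $s_i$ as random. Make $Q=\lceil\exp(P^{0.62})\rceil$ runs of Step 2, with independent uniform sets $V$, each cut off after $\ell$ plays. At each visited state $X$, reveal only the speculators in $S(X)$ and their strategies. Abandon the experiment if the runs are undefined, or once half of the vertices or half of the speculators have been seen. Given the past, the unrevealed strategies are independent and uniform on the unexamined vertices.

Call a visit *wide* if the newly examined vertices form a fraction at least $P^{-2}/N_s$ of all vertices. Let $k=\lceil P^{0.61}\rceil$. By the binomial formula, a wide visit finds at least $k$ new speculators with conditional probability at least $P^{-3k}$, and the state is then loaded. Any other visit finds a new speculator with conditional probability at most $2P^{-2}$.

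Let $\mathcal E$ be the event that at least $Q/4$ visits find someone new and that no visited state is loaded. On $\mathcal E$, either $Q/8$ wide visits all fail to be loaded, or $Q/8$ of the at most $Q(\ell+1)$ other visits find someone. Hence

$$\mathbb P(\mathcal E)\le(1-P^{-3k})^{Q/8}+e^{-Q/8}\le e^{-\sqrt Q}.$$

Suppose now that the sample satisfies Lemma 2 and that $X_0$ satisfies the assumptions of Step 2. By (15), the experiment is never abandoned, and fewer than $\exp(P^{0.63})$ speculators are revealed. By Step 2, each run finds someone new with conditional probability at least $1/2$. So $\mathcal E$ has probability at least $1/2$ over the sets $V$. Such samples therefore have probability at most $2e^{-\sqrt Q}$.

It remains to take a union over $X_0$. The vertex sets met within $\ell$ plays depend on $X_0$ only through the signs of $s\cdot X_0+z-j\epsilon$. Here $s$ is a vertex of $\Phi$, and $z,j$ are integers with $|z|\le\ell(N_s+N_p)$ and $0\le j\le\ell$. These $e^{O(P)}$ hyperplanes cut $\mathbb R^P$ into $e^{O(P^2)}$ cells. Choose one cold state in each cell that has one. Since $e^{O(P^2)}e^{-\sqrt Q}\to0$, the claim follows.

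*Step 4. The volatility is large.*

By Steps 1 and 3, a cold state with $n\ge\theta/2$ is followed within $\ell+3$ steps by $|A|\ge e^{\Lambda/3}$ with probability at least $P^{-\ell-3}=e^{-o(\Lambda)}$. Since $\langle|A|\rangle=O(\theta)$, such states have frequency at most $e^{-\Lambda/4}$.

Suppose $\sigma^2\le P^{1.04}$. Then (4) with $Z=0$ gives $\langle F\rangle\le P^{2.04}$. Let $z\in\Phi$ have $z^\mu=\operatorname{sign}X^\mu$ outside $\Pi$, and let $x=(1-\alpha^2)x^*+\alpha^2z$. Then $I(x)\le(1+o(1))\Lambda$. By (C), $\theta x=\sum_{i\in M}\phi_is_i$ for some $\phi_i\in[0,1]$. Consequently

$$F(X)\ge\theta\,(x-x^*)\cdot X\ge\frac{\theta\alpha^2}2\sum_{\mu:\,\omega^\mu\le1/2}|X^\mu|.$$

By (3), a state that is not cold thus has $F\ge P^{2.1-o(1)}$. Altogether, the states with $n\ge\theta/2$ have frequency at most $P^{-0.06+o(1)}$.

These states must supply at least $\theta/2$ of the mean $\langle n\rangle=\theta$. By (8), $\langle(n-\theta)^2\rangle\le P\sigma^2$, so those with $n>P^3$ supply $o(1)$. If $3\theta\le n\le P^3$, then (B) gives $|b|^2\ge I(b)\ge\Lambda$, and hence $|g|\ge n\sqrt\Lambda/2$. Therefore

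$$\langle n^2\mathbf 1_{n\le P^3}\rangle\le9\theta^2+4P\sigma^2/\Lambda\le P^{1.04+o(1)}.$$

The Cauchy–Schwarz inequality now gives $\theta/2\le P^{0.49+o(1)}$, which is false. So $\sigma^2>P^{1.04}$ and $R\ge cP^{0.04}/\log P\ge P^{1/30}$. ∎

These results differ from the finite size theory of Ref. [5]. There, anomalous fluctuations are predicted when

$$\big(\sqrt{H_0/P}+\epsilon\big)^2\,\frac P{\sigma^2}\lesssim P^{-1/2},$$

with $\sigma^2$ taken from the factorized solution $H_0+\sum_i\langle\phi_i\rangle(1-\langle\phi_i\rangle)$. That criterion was proposed for $N_s\propto P$. In the regime of Theorem 2 it is neither sufficient nor necessary. Below the transition with $\epsilon=1/P$, its left side is $O(1/P)$ by (13), yet $R$ is bounded. Above the transition with $\epsilon=1$, its left side is at least $cP/\theta$, yet $R$ diverges. By (2), sending $\epsilon$ to zero moves $\Lambda$ by a factor of at most two.

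The minimum of $H_\epsilon$, which was taken to be unique for $\epsilon\ne0$, is degenerate above the transition. Our minimizer has at least $P^2$ components strictly between $0$ and $1$. Their strategies are linearly dependent and agree on $\Pi$, so $H_\epsilon$ has flat directions. The same failure of uniqueness is known for the lasso when its columns are not in general position [16].

The proof of Theorem 1 also gives an exact test at any finite size with $\|\Omega\|_1>\epsilon P$. A sample has $\langle A|\mu\rangle=(\Omega^\mu-\theta)_+$ if and only if there are $\phi_i\in[0,1]$ with

$$\sum_i\phi_i=\theta,\qquad\sum_i\phi_is_i^\mu=\min(\Omega^\mu,\theta)\quad\text{for all }\mu.$$

Each sample either passes or fails this linear program. That suggests an explanation for the coexistence of normal and anomalous samples [5–7]. The return distributions in Ref. [5] were obtained with $P$ between about $9$ and $40$, and $\log N_s$ between about $6$ and $7.5$. At those sizes $\log N_s$ is comparable to $P/\log P$. Our theorems are asymptotic, however, and we have not compared the test with simulations.

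We conclude that the GCMG has a sharp condensation transition at $\log N_s\asymp P/\log P$. For the learning rates treated here, it produces stationary fat tails with no tuning of $\epsilon$. At fixed $N_s/P$ this mechanism disappears as the market grows, however small the positive threshold $\epsilon$ is. We have not shown that $R$ is bounded below the transition when $\Gamma=\infty$ or when $N_s\propto P$. The shape of the tails and the clustering of volatility above the transition also remain open.

---

[1] R. Cont, Quant. Finance **1**, 223 (2001).

[2] E. Egenter, T. Lux and D. Stauffer, Physica A **268**, 250 (1999).

[3] F. Slanina and Y.-C. Zhang, Physica A **272**, 257 (1999); P. Jefferies, M. L. Hart, P. M. Hui and N. F. Johnson, Eur. Phys. J. B **20**, 493 (2001); D. Challet, M. Marsili and Y.-C. Zhang, Physica A **294**, 514 (2001).

[4] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

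[5] D. Challet and M. Marsili, e-print cond-mat/0210549; Phys. Rev. E **68**, 036132 (2003).

[6] D. Challet, M. Marsili and A. De Martino, e-print cond-mat/0401628.

[7] D. Challet, A. De Martino, M. Marsili and I. Pérez Castillo, e-print cond-mat/0407595.

[8] T. Galla, G. Mosetti and Y.-C. Zhang, e-print physics/0608091.

[9] M. E. Dyer, Z. Füredi and C. McDiarmid, Random Struct. Algorithms **3**, 91 (1992).

[10] S. Hayakawa, T. Lyons and H. Oberhauser, e-print arXiv:2101.04250.

[11] R. C. Geary, Biometrika **27**, 310 (1935).

[12] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, SIAM J. Optim. **19**, 1574 (2009). The exponential drift estimate in Lemma 4 follows B. Hajek, Adv. Appl. Probab. **14**, 502 (1982).

[13] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[14] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[15] L. H. Harper, J. Soc. Ind. Appl. Math. **12**, 131 (1964); S. Hart, Discrete Math. **14**, 157 (1976).

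[16] R. J. Tibshirani, e-print arXiv:1206.0313.
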